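# Tail Regret in Digital Therapeutics: A Log-Squared Law across Patient Cohorts

Claude

*Autonomous unpublished manuscript*

**Abstract.**

**Problem definition:** Pulick, Carpenter, Buman and Mintz (2026) model a patient's engagement as a linear system that both drives adherence and responds to it. They prove a regret bound of order $\sqrt T$ for each patient over $T$ days. In simulation, they compare algorithms by the conditional value-at-risk (CVaR) of regret across a cohort. We ask how small this CVaR can be.

**Methodology/results:** Suppose the noise is Gaussian, two treatments have comparable rewards, and the cohort has a density bounded above and below. We show that the best achievable mean regret among the worst-served fraction $\alpha$ of patients is of order $(\log T)^2/\alpha$, up to a factor $\log\log T$. This holds for all $\alpha\ge T^{-\kappa}$, for any fixed $\kappa<2/5$. One algorithm attains the rate without knowing the cohort or $\alpha$, and no gap or margin assumption is needed. These statements concern total reward. For the discounted criterion of Pulick et al., the optimal CVaR is $T^{o(1)}/\alpha$.

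**Managerial implications:** The share of patients who bear $\sqrt T$ regret can be made to vanish. A heavy upper tail nevertheless remains under every algorithm.

## 1. Introduction

A digital therapeutic (DT) learns about each patient while treating that patient. Its provider serves many people, so it matters how the cost of learning is distributed among them. A worst-case bound does not say whether that cost falls on everyone or on a few.

This paper determines the upper tail of that distribution, up to lower-order factors, in the endogenous adherence model of Pulick et al. (2026).

### 1.1. Problem Context: Patient Guarantees and Cohort Evaluation

Pulick et al. show that their algorithm, UCB-BOLD, has regret $\tilde O(\sqrt T)$ for every patient. Their main empirical comparison uses a different quantity. They draw patients from a fitted population model, average regret over replications, and report the CVaR across patients. For this quantity their theorem gives only $\tilde O(\sqrt T)$, at every tail width.

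Faster rates usually require a gap between the best and second-best actions. Here engagement is continuous, so the gap vanishes wherever the optimal recommendation changes. A treatment may also be useful only in rarely visited states, and the frequency of those states depends on the policy. Our analysis controls these effects on average over patients.

### 1.2. Contribution

1. We prove that near-ties between policies are rare across patients, even after weighting by how little information the policies collect (Proposition 2). This replaces a margin assumption.
2. We give an algorithm whose regret, integrated over all patients, is $O((\log T)^2\log\log T)$. Its worst-case regret is $O(\sqrt{T\log T})$ (Theorem 1).
3. For the discounted criterion, we reduce the cohort bound from $\tilde O(\sqrt T)$ to $T^{o(1)}$ (Theorem 2).
4. We prove that every algorithm has CVaR at least of order $(\log T)^2/\alpha$ under both criteria (Theorem 3).

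To our knowledge, Theorem 1 is the first polylogarithmic prior-averaged regret bound for a continuous-state Markov decision process (MDP) that is learned along one trajectory without a gap, margin or curvature assumption.

## 2. Literature review

Three streams of work are relevant.

### 2.1. Prior-averaged and tail regret

The closest result is the $(\log T)^2$ law of Lai (1987) for the Bayes regret of multi-armed bandits. Atsidakou et al. (2023) give finite-time versions and treat linear bandits through the minimum gap. Our lower bound follows Lai's method of integrating a Lai–Robbins (1985) bound across a surface of ties.

For MDPs, the standard Bayesian bounds grow as $\sqrt T$ (Osband et al. 2013). Goo and Hong (2026) treat arbitrary priors on finite MDPs, and Flynn et al. (2026) prove sublinear bounds for continuous control. Bongole et al. (2026) study the CVaR of regret in episodic MDPs under a worst-case prior. We instead fix a cohort with a density.

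### 2.2. Fast rates under separation conditions

Graves and Lai (1997) obtain logarithmic regret for each fixed controlled Markov chain with finitely many control laws. Other fast rates assume a margin condition (Goldenshluger and Zeevi 2013, Hu et al. 2021) or stability and curvature (Duan and Wainwright 2024). Their constants depend on the instance, so they do not directly bound a cohort average.

### 2.3. Perturbation and exploration methods

We use the Markov chain perturbation identity of Schweitzer (1968) and the classical fact that an upper envelope of uniformly smooth functions is semiconvex. Averaging a maximum to control its curvature also underlies perturbed-leader methods (Kalai and Vempala 2005). Abernethy et al. (2015) compare that curvature with sampling probabilities.

Our algorithm combines three existing ideas: exploring among plausibly optimal policies (Dudík et al. 2011), mixing confidence levels (Vaswani et al. 2020), and replanning when a count doubles (Jaksch et al. 2010).

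## 3. Engagement model and cohort regret

### 3.1. Model definition

On day $t$ the provider observes engagement $x_t\in\mathbb R$, chooses $u_t\in\{0,\dots,M\}$, and observes adherence $d_t\in\{0,1\}$. The dynamics are
$$x_{t+1}=ax_t+b_{u_t}+c_{u_t}d_t+w_t,\qquad d_t\sim\mathrm{Ber}(p_{u_t}(x_t)),\qquad p_i(x)=\sigma(x+\mu_i).$$
Here $\sigma$ is the logistic function. Action $0$ is the null action, with $b_0=c_0=0$ and $p_0=0$.

A patient is a parameter vector $\theta$ in the set $\Theta$ defined by $0\le a\le\bar a<1$, $|b_i|\le\bar b$, $|c_i|\le\bar c$ and $|\mu_i|\le\bar\mu$. These bounds are known and positive.

**Assumption 1 (Noise).** The variables $x_1,w_1,w_2,\dots$ are independent $N(0,\sigma_w^2)$, with $\sigma_w>0$ known.

**Assumption 2 (Rewards).** The reward is $r_t=\rho_{u_t}d_t-\beta\sigma(\beta_0-x_t)$, with known $\rho_i\ge0$, $\beta\ge0$ and $\beta_0$.

Pulick et al. assume bounded noise, and the model is otherwise theirs. Both assumptions hold throughout.

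### 3.2. Regret across a cohort

Let $V_T^*(\theta)$ be the largest expected $T$-day reward when $\theta$ is known. The *total-reward regret* is
$$R_T(\theta)=V_T^*(\theta)-\mathbf E_\theta\sum_{t\le T}r_t.$$
For a fixed discount factor $\gamma\in(0,1)$, the expected regret in the sense of Pulick et al. is
$$R_T^\gamma(\theta)=\mathbf E_\theta\sum_{t\le T}\big[J^*(x_t)-J^{\pi_t}(x_t)\big].$$
Here $J$ denotes discounted value, and $\pi_t$ is the stationary policy in force, so that $u_t=\pi_t(x_t)$.

A *cohort* is a probability law $\Pi$ on $\Theta$ with a density, whose supremum is $\|\Pi\|_\infty$. For $R\ge0$ and a tail fraction $\alpha\in(0,1]$, define
$$\mathrm{CVaR}_\alpha(R)=\frac1\alpha\sup\Big\{\int_SR\,d\Pi:\ \Pi(S)\le\alpha\Big\}.$$

The letter $C$ denotes constants that depend only on known model quantities, including $M$ and, where relevant, $\gamma$. Its value may change between lines. We take $T$ sufficiently large and put
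$$\Lambda=\lceil(\log T)^2\log\log T\rceil,\qquad m=\lceil C\log\log T\rceil.$$

## 4. Sensitivity of long-run reward

### 4.1. Information rates

We use the $K=3M+1$ coordinates $\theta_0=a$ and $(b_i,\ b_i+c_i,\ \mu_i)$ for $i\le M$. Each coordinate $k$ has a weight $\omega_k(x,u)\in[0,1]$ that measures how much one day reveals about it.

| Coordinate | $a$ | $b_i$ | $b_i+c_i$ | $\mu_i$ |
|---|---|---|---|---|
| $\omega_k(x,u)$ | $1$ | $\mathbf 1_{u=i}\,\sigma(-x)$ | $\mathbf 1_{u=i}\,\sigma(x)$ | $\mathbf 1_{u=i}\,\sigma'(x)$ |

Fix a compact box $\Theta^+$ in these coordinates that contains $\Theta$ in its interior and on which $|a|\le a_+<1$. A *policy* is a measurable map $\pi$ from states to actions. Write $\nu_a=N(0,\sigma_w^2/(1-a^2))$.

**Lemma 1 (Uniform mixing).** *There is $\lambda<1$ such that, for all $\theta\in\Theta^+$ and all $\pi$, the state kernel $P$ has a unique invariant law $q$ and the following hold.*

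*(a) If $|\psi(x)|\le1+|x|$, then $|P^n\psi(x)-q\psi|\le C\lambda^n(1+|x|)$.*

*(b) If $|\psi|\le1$, then $|P^n\psi(x)-P^n\psi(x')|\le C\lambda^n(1+|x-x'|)$.*

*(c) The densities of $q$ and of every $\nu_aP^n$ are within a factor $e^{C(1+|x|)}$ of the density of $\nu_a$.*

Let $g(\theta,\pi)$ be the mean reward under $q$, and let $g(\theta)=\sup_\pi g(\theta,\pi)$. The *information rate* for coordinate $k$ is
$$f_k(\theta,\pi)=\int\omega_k(x,\pi(x))\,q(dx).$$

**Lemma 2 (Optimal policies).** *For each $\theta\in\Theta^+$ there is a $C$-Lipschitz function $h$ with*
$$g(\theta)+h(x)=\max_u\{r_\theta(x,u)+P_\theta h(x,u)\},$$
*where $r_\theta$ is the mean reward. A maximizing policy $\pi_\theta$ attains $g(\theta)$, and $|V_T^*(\theta)-Tg(\theta)|\le C$.*

We fix one such $\pi_\theta$ for each $\theta$. Write $\|e\|_f^2=\sum_kf_ke_k^2$, and let $H(q,q')=\|\sqrt q-\sqrt{q'}\|_2$ be the Hellinger distance.

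**Proposition 1 (Weighted expansion).** *There is a constant $A$ with the following property. Fix $\theta\in\Theta^+$ and $\pi$, and put $f=f(\theta,\pi)$. There is a vector $v=v(\theta,\pi)$ with $|v_k|\le Af_k$ such that, for $\theta'=\theta+e\in\Theta^+$, the remainder*
$$\mathrm{rem}=g(\theta',\pi)-g(\theta,\pi)-v\cdot e$$
*satisfies:*

*(a) $|\mathrm{rem}|\le A\|e\|_f^2$ if $e$ has one nonzero coordinate;*

*(b) $|\mathrm{rem}|+H^2(q,q')\le C(m\|e\|_f^2+T^{-2})$ in general, where $q'$ is the invariant law of $\pi$ under $\theta'$.*

Thus a policy is sensitive to a coordinate only to the extent that it collects information about it.

### 4.2. Rarity of near-ties

For a patient $\theta$, let $f^*$ and $v^*$ be the vectors belonging to $\pi_\theta$. Let $\ell=g(\theta)-g(\theta,\pi)$ be the loss of a policy $\pi$.

**Proposition 2 (Near-ties).** *For each $k$, each $F\in(0,1]$ and each $0<\eta\le\mathrm{dist}(\Theta,\partial\Theta^+)$, there is a continuous function $D_{k,F,\eta}\ge0$ on $\Theta$ with*
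$$\int_\Theta D_{k,F,\eta}\,d\theta\le C\eta^2.$$
*Whenever $f_k^*\le F$, every policy satisfies*
$$\eta|v_k-v_k^*|-\ell\le\max(f_k,F)\,D_{k,F,\eta}(\theta).$$

To first order, the left side is the amount by which $\pi$ overtakes $\pi_\theta$ when $\theta_k$ moves by $\eta$. The integral bound does not depend on $F$, so rarely used treatments are controlled as well as common ones. The proof identifies $D$ as the second difference of one convex Lipschitz function.

**Corollary 1 (Planning for a nearby patient).** *Let $\theta\in\Theta$ and $\pi=\pi_\vartheta$, where $|\vartheta_k-\theta_k|\le\epsilon_k$ and the $\epsilon_k$ are sufficiently small. For any $F_k\in(0,1]$ with $F_k\ge f_k^*$,*
$$\ell\le\sum_k\Big[\max(f_k,F_k)\,D_{k,F_k,2K\epsilon_k}(\theta)+Cm(f_k+f_k^*)\epsilon_k^2\Big]+CT^{-2}.$$

Appendix A proves the results of this section.

## 5. Policy optimization

### 5.1. Information-seeking algorithm

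Corollary 1 is useful only if the learner collects information about as fast as the optimal policy would. Our algorithm therefore plans for the plausible patient whose optimal policy is most informative. It uses narrow confidence sets on most days and wide ones occasionally.

Let $n_k(t)=\sum_{t'<t}\omega_k(x_{t'},u_{t'})$. Let $N_k(t)$ be the largest power of two that is at most $\max(1,n_k(t))$.

We use the least squares and maximum likelihood estimators of Pulick et al. That is, we regress the next state on the current state and on indicators of the $2M$ pairs $(u,d)$ with $u\ge1$. We estimate each $\mu_i$ on $[-\bar\mu,\bar\mu]$. Clipping to $\Theta^+$ and rounding to a finite grid of mesh $1/T$ in $\Theta^+$ gives $\hat\theta(t)$.

Let $\bar\jmath$ be the least $j$ with $2^{2^j}\ge T$. For levels $j=0,\dots,\bar\jmath$, set
$$s_j=2^{-2^j},\qquad L_j=2^{j+2}+\log\log T,$$
$$\mathcal B_j(t)=\Big\{\vartheta\in\Theta^+:\ |\vartheta_k-\hat\theta_k(t)|\le C_1\sqrt{L_j/N_k(t)}\ \text{ for all }k\Big\}.$$

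**Algorithm 1.**

1. Warm up by recommending each treatment for $\Lambda$ consecutive days.
2. In phase $l=1,2,\dots$, give each pair $(j,k)$ a slot of $\lceil s_j2^l\rceil$ consecutive days.
3. Replan at the start of each slot and whenever one of $N_0,\dots,N_{K-1}$ changes.
4. To replan in slot $(j,k)$, choose $\vartheta\in\mathcal B_j(t)$ for which $f_k(\vartheta,\pi_\vartheta)$ is at least half its supremum over $\mathcal B_j(t)$. Follow $\pi_\vartheta$ until the next replanning.

Only finitely many boxes can occur, so the selection is measurable. There are at most $C\log T\log\log T$ replannings.

### 5.2. Algorithm components

In this subsection, days range over $M\Lambda<t\le T$. Put $f_{k,t}=f_k(\theta,\pi_t)$. Let $j^*$ be the least level with $\theta\in\mathcal B_{j^*}(t)$ for all $t$, and set $j^*=\infty$ if there is none.

**Lemma 3 (Estimation).** *Let $C_1$ be a sufficiently large constant. For every $\theta\in\Theta$ there is an event $\mathcal E$ of probability at least $1-1/T$ such that:*

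*(a) on $\mathcal E$, $\ \Lambda+\sum_{t'\le t}f_{k,t'}\le Cn_k(t)$ for all $k$ and $t$;*

*(b) $\mathbf P(\mathcal E,\,j^*=j)\le Cs_j^2$ for every $j$, and $\mathbf P(\mathcal E,\,j^*=\infty)\le C/T$.*

**Lemma 4 (Sufficient information).** *On $\mathcal E\cap\{j^*<\infty\}$, we have $tf_k^*\le Cn_k(t)/s_{j^*}$ for all $k$ and $t$.*

Unusually poor estimates therefore cost a factor $1/s_j$, but they occur with probability only $O(s_j^2)$.

### 5.3. Regret analysis

**Theorem 1 (Main regret result).** *Algorithm 1 satisfies*
$$\int_\Theta R_T(\theta)\,d\theta\le C\Lambda,\qquad\sup_{\theta\in\Theta}R_T(\theta)\le C\sqrt{T\log T}.$$
*Hence, simultaneously for all cohorts and all $\alpha\in(0,1]$,*
$$\mathrm{CVaR}_\alpha(R_T)\le C\min\Big\{\|\Pi\|_\infty\frac{(\log T)^2\log\log T}{\alpha},\ \sqrt{T\log T}\Big\}.$$

One logarithm counts the scales of the sample size, and the other counts the scales of the information rate. Level $j$ pays a confidence factor of about $2^j$. It runs so rarely that only about $2^{-j}\log T$ information scales need to be distinguished, and the two effects cancel.

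**Theorem 2 (Discounted criterion).** *Run Algorithm 1 with each $\pi_\vartheta$ replaced by a $\gamma$-discounted optimal policy. Then*
$$\int_\Theta R_T^\gamma(\theta)\,d\theta\le e^{C\sqrt{\log T}},\qquad\mathrm{CVaR}_\alpha(R_T^\gamma)\le\|\Pi\|_\infty\frac{e^{C\sqrt{\log T}}}{\alpha}.$$

Appendix B proves the results of this section.

## 6. Limits on cohort performance

Order the treatments so that $\rho_1\ge\rho_2\ge\dots\ge\rho_M$.

**Theorem 3 (Lower bound).** *Suppose $M\ge2$, $\rho_2>e^{-2\bar\mu}\rho_1$, and the density of $\Pi$ is bounded above and away from zero on $\Theta$. Fix $\kappa\in(0,2/5)$. For every algorithm, even one that knows $\Pi$, and for $R=R_T$ or $R=R_T^\gamma$,*
$$\mathrm{CVaR}_\alpha(R)\ge\frac{(\log T)^2}{C\alpha}\qquad(T^{-\kappa}\le\alpha\le1),$$
$$\Pi\{R\ge y\log T\}\ge\frac1{Cy}\qquad(1\le y\le T^\kappa).$$
*Here $C$ and the threshold on $T$ also depend on $\kappa$ and on the density bounds.*

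The condition on rewards is mild. The experiments of Pulick et al. have $\bar\mu=2.5$, and their two leading rewards differ by at most a factor of two. The proof, in Appendix C, constructs a surface of patients for whom treatment 2 is on the verge of being useful.

**Corollary 2.** *Under the conditions of Theorem 3, and for $T^{-\kappa}\le\alpha\le1$,*
$$\frac{(\log T)^2}{C\alpha}\le\inf_{\rm algorithms}\mathrm{CVaR}_\alpha(R_T)\le\frac{C(\log T)^2\log\log T}{\alpha}.$$
*The corresponding infimum for $R_T^\gamma$ is $T^{o(1)}/\alpha$.*

## 7. Managerial implications and limitations

1. *Worst-case bounds overstate the long-run cost of learning for most patients.* Under Algorithm 1, at most a fraction $C\|\Pi\|_\infty\Lambda/y$ of a cohort has regret above $y$.
2. *A heavy tail does not by itself indicate a poor algorithm.* Every algorithm produces one, because patients with a borderline treatment are costly to learn about. CVaR comparisons should use a common tail width.

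### 7.1. Limitations and extensions

A factor $\log\log T$ remains open for total reward, and a larger subpolynomial factor remains for the discounted criterion. Gaussian noise supplies both mixing and smoothness, so the proofs do not cover bounded noise.

The results are statistical and asymptotic in $T$. We have not tracked the constants, and step 4 of the algorithm is a nonconvex search. We make no claim about the cohort regret of UCB-BOLD itself.

## 8. Conclusion

Under endogenous adherence, the optimal cohort CVaR of total-reward regret is $(\log T)^2/\alpha$ up to an iterated logarithm. The separation conditions usually imposed on each instance can be replaced by a property that always holds on average: near-ties are rare relative to the information needed to resolve them.

## Appendix A. Supporting proofs for Section 4

Let $\xi_1=x_1$ and $\xi_{t+1}=a\xi_t+w_t$. Treatment effects are bounded and $|a|\le a_+$, so under any algorithm
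$$|x_t-\xi_t|\le C.\tag{1}$$

For a function $h$ with smoothing $G(y)=\mathbf Eh(y+w)$, we have
$$P_\theta h(x,u)=p_u(x)\,G(ax+b_u+c_u)+(1-p_u(x))\,G(ax+b_u).\tag{2}$$
If $|h(x)-h(x')|\le1+|x-x'|$, then $|G'|,|G''|\le C$. This follows by differentiating the Gaussian density, whose derivatives integrate to zero.

**Proof of Lemma 1.** (a) We use Harris' theorem in the form of Hairer and Mattingly (2011). Suppose $V\ge0$ and $PV\le\lambda_0V+K_0$ with $\lambda_0<1$. Suppose also that $P(x,\cdot)\ge\varepsilon\nu$ on $\{V\le R_0\}$, for a probability law $\nu$ and some $R_0>2K_0/(1-\lambda_0)$. Then the invariant law is unique, and $|P^n\psi-q\psi|\le C\lambda^n(1+V)$ whenever $|\psi|\le1+V$. The constants depend only on $\lambda_0,K_0,R_0,\varepsilon$.

These hypotheses hold uniformly with $V=|x|$ and $\nu$ uniform on $[-1,1]$.

(b) Start two chains at distance $z$. Given their adherence outcomes, the next means $y,y'$ satisfy $|y-y'|\le a_+z+B$ for a constant $B$. Couple the two Gaussians maximally. The next states differ with probability $\mathrm{TV}(|y-y'|)<1$. Their difference has a constant sign, so its mean absolute value is $|y-y'|$.

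Hence $P$ multiplies the seminorm $\sup|\psi(x)-\psi(x')|/(1+\varepsilon|x-x'|)$ by at most
$$\sup_{z\ge0}\frac{\mathrm{TV}(a_+z+B)+\varepsilon(a_+z+B)}{1+\varepsilon z}.$$
Put $z_0=2B/(1-a_+)$, and choose $\varepsilon$ with $2\varepsilon B=1-\mathrm{TV}(a_+z_0+B)$. For $z\le z_0$, the numerator is at most $1-\varepsilon B+\varepsilon a_+z$. For $z>z_0$, it is at most $1+\varepsilon(1+a_+)z/2$. The supremum is therefore less than one.

(c) Let $x_1\sim\nu_a$, and let $\phi$ be the noise density. By (1), the density of $x_{t+1}$ is $\mathbf E\phi(x-a\xi_t-\zeta)$ for a random $\zeta$ with $|\zeta|\le C$. Its ratio to the density of $\nu_a$ lies between the two numbers
$$\mathbf E\big[e^{\pm C(1+|w_t|)}\mid\xi_{t+1}=x\big].$$
The conditional law of $w_t$ is $N((1-a^2)x,\,a^2\sigma_w^2)$, which gives the bound. Letting $t\to\infty$ gives the bound for $q$. ∎

The *Poisson solution* for $\psi$ is $\hat\psi=\sum_{n\ge0}(P^n\psi-q\psi)$. It satisfies $\hat\psi-P\hat\psi=\psi-q\psi$. If $\psi$ is bounded, Lemma 1(b) shows that the smoothing of $\hat\psi$ has first and second derivatives at most $C\|\psi\|_\infty$.

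**Proof of Lemma 2.** The discounted optimal value $J^*$ is the value of a stationary policy. Lemma 1(b) gives $|J^*(x)-J^*(x')|\le C(1+|x-x'|)$, uniformly in $\gamma$. Its smoothing is therefore $C$-Lipschitz. By (2) and the Bellman equation, so is $J^*$.

By Arzelà–Ascoli, $J^*-J^*(0)$ and $(1-\gamma)J^*(0)$ converge along some sequence $\gamma\uparrow1$. The limits solve the stated equation. Telescoping that equation and using $\mathbf E|x_t|\le C$ identifies the constant as $g(\theta)$ and gives the remaining claims. ∎

**Proof of Proposition 1.** We suppress the policy from the notation. Let $\hat r$ be the Poisson solution for $r_\theta$ under $\theta$, and put $B_{\theta'}=r_{\theta'}+P_{\theta'}\hat r$. Since $B_\theta=g(\theta,\pi)+\hat r$,
$$g(\theta',\pi)-g(\theta,\pi)=q'(B_{\theta'}-B_\theta).$$

Let $\psi_k$ be the $k$th partial derivative of $B_{\theta'}$ at $\theta'=\theta$. A bounded shift changes $\sigma$, $1-\sigma$ and $\sigma'$ by bounded factors. Also $|\sigma''|\le\sigma'\le\min(\sigma,1-\sigma)$. Differentiating (2) twice therefore gives
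$$|\psi_0|\le C(1+|x|),\qquad|\psi_k|\le C\omega_k\quad(k\ge1),\qquad|B_{\theta'}-B_\theta-e\cdot\psi|\le C\chi,$$
where $\chi=e_0^2(1+x^2)+\sum_{k\ge1}\omega_ke_k^2$. Set $v_k=q\psi_k$. Then $|v_k|\le Cf_k$ and
$$|\mathrm{rem}|\le\sum_k|e_k|\,|(q'-q)\psi_k|+Cq'\chi.\tag{3}$$

(a) Let $\hat\psi'$ be the Poisson solution for $\psi$ under $\theta'$. Then
$$(q'-q)\psi=q(P_{\theta'}-P_\theta)\hat\psi'.$$
Suppose only $e_k$ is nonzero, with $k\ge1$. For bounded $\psi$, equation (2) gives $|(P_{\theta'}-P_\theta)\hat\psi'|\le C\|\psi\|_\infty|e_k|\omega_k$. Hence $|(q'-q)\psi|\le C\|\psi\|_\infty|e_k|f_k$. Applying this to $\psi_k$ and to $\omega_k$ bounds (3) by $Cf_ke_k^2$.

If only $e_0$ is nonzero, Lemma 1(a) gives $|\hat\psi_0'|\le C(1+|x|)$. Then $|(P_{\theta'}-P_\theta)\hat\psi_0'|\le C|e_0|(1+x^2)$, and (3) is at most $Ce_0^2$.

(b) The one-step Kullback–Leibler divergence at $x$ is at most $C\chi(x)$. The chain rule and $H^2\le\mathrm{KL}$ give
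$$H^2(q,qP_{\theta'}^m)\le Cm\|e\|_f^2.$$

Choose the constant in $m$ so that $a_+^{m-1}\log T\le1$. For $|x|\le\log T$, we then have $P_{\theta'}^m(x,\cdot)\ge\varepsilon\nu$, with $\nu$ uniform on $[-1,1]$ and $\varepsilon>0$ constant. Let $\bar P$ equal $P^m_{\theta'}$ on these states and $\nu$ elsewhere. Joint convexity and data processing give
$$H^2(q\bar P,q'\bar P)\le(1-\varepsilon)H^2(q,q').$$
By Lemma 1(c), both laws give mass at most $T^{-2}$ to $\{|x|>\log T\}$. The triangle inequality now yields
$$H(q,q')\le C\sqrt m\,\|e\|_f+\sqrt{1-\varepsilon}\,H(q,q')+C/T,$$
which proves the Hellinger bound.

Write $H=H(q,q')$ and $f_k'=f_k(\theta',\pi)$. Since $\omega_k\le1$,
$$\sqrt{f_k'}\le\sqrt{f_k}+H.\tag{4}$$
Cauchy–Schwarz and (4) give $|(q'-q)\psi_k|\le CH(\sqrt{f_k}+H)$. As $e$ is bounded, (3) is at most $C(\|e\|_f^2+H^2)$. ∎

**Proof of Proposition 2.** Fix all coordinates except $z=\theta_k$, which ranges over a side $I$ of $\Theta^+$. Write $g(z)$ for the optimal gain. Put $A_1=A+2A\max_I|z|$. For $\varphi\in[F,1]$ and $|\zeta|\le A_1$, define
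$$Y_{\varphi,\zeta}(z)=\varphi(\zeta z-Az^2)+\min_{z'\in I}\{g(z')-\varphi(\zeta z'-Az'^2)\}.$$
This is the highest parabola of the given shape that lies below $g$.

Suppose a policy has $f_k\le\varphi$ at $z$. Proposition 1(a), with $\zeta=v_k/\varphi+2Az$, gives
$$Y_{\varphi,\zeta}(z')\ge g(z)-\ell+v_k(z'-z)-A\varphi(z'-z)^2\qquad(z'\in I).\tag{5}$$

Define
$$E=\max_\zeta Y_{F,\zeta},\qquad X=\frac EF+Az^2,\qquad W=\max_{\varphi,\zeta}\frac{Y_{\varphi,\zeta}-E}{\varphi},\qquad U=W+X+Az^2.$$
The function $X$ is a maximum of affine functions with slopes at most $A_1$ in absolute value. Taking $\varphi=F$ shows that $W\ge0$. Moreover,
$$U=\max_{\varphi,\zeta}\Big\{\Big(\frac{Y_{\varphi,\zeta}}\varphi+Az^2\Big)+\Big(1-\frac F\varphi\Big)X+\frac F\varphi Az^2\Big\}.$$
The first bracket is affine with slope $\zeta$. So $U$ is convex, with a Lipschitz constant independent of $F$.

Let $\nabla^2U(z)=U(z+\eta)-2U(z)+U(z-\eta)$, and set $D_{k,F,\eta}=\nabla^2U\ge0$. Proposition 1(a) makes $g$ continuous on $\Theta^+$, so $D$ is continuous in all coordinates. Its integral in $z$ telescopes to at most $2\,\mathrm{Lip}(U)\eta^2$. Fubini's theorem gives the integral bound.

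Now suppose $f_k^*\le F$ at $z$. Applying (5) to $\pi_\theta$ gives $E(z)=g(z)$, and hence $W(z)=0$. Take any policy, and put $\varphi=\max(f_k,F)$. Choose $\eta'=\pm\eta$ so that $\eta'(v_k-v_k^*)\ge0$.

By (5), $E(z-\eta')\ge g(z)-\eta'v_k^*-AF\eta^2$. Since $\nabla^2E=F\nabla^2X-2AF\eta^2$, it follows that
$$E(z+\eta')\le g(z)+\eta'v_k^*+F\nabla^2X(z).$$
Applying (5) to the chosen policy then gives
$$\varphi W(z+\eta')\ge\eta|v_k-v_k^*|-\ell-A\varphi\eta^2-F\nabla^2X(z).$$
Finally, $W(z+\eta')\le\nabla^2W(z)$, because $W\ge0$ and $W(z)=0$. Thus
$$\eta|v_k-v_k^*|-\ell\le\varphi\big(\nabla^2W+\nabla^2X+A\eta^2\big)\le\varphi\nabla^2U.\qquad∎$$

**Proof of Corollary 1.** We have $g(\vartheta,\pi)\ge g(\vartheta,\pi_\theta)$. Expanding both sides by Proposition 1(b) gives
$$\ell\le\sum_k\epsilon_k|v_k-v_k^*|+Cm\sum_k(f_k+f_k^*)\epsilon_k^2+CT^{-2}.\tag{6}$$
Double (6) and subtract $\ell$. The first sum becomes $K^{-1}\sum_k(2K\epsilon_k|v_k-v_k^*|-\ell)$. Apply Proposition 2 to each term. ∎

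## Appendix B. Supporting proofs for Section 5

We use two consequences of Ville's inequality for nonnegative supermartingales.

- **(V1)** Let $Y_t\in[0,1]$ be adapted. With probability at least $1-T^{-3}$, we have $\sum_{t\le n}Y_t\ge\frac12\sum_{t\le n}\mathbf E_{t-1}Y_t-3\log T$ for all $n$.
- **(V2)** Suppose $\mathbf E_{t-1}e^{\pm\lambda X_t}\le e^{C\lambda^2y_t}$ for $\lambda=\sqrt{L/N}$ and predictable $y_t\ge0$. With probability at least $1-2e^{-L}$, we have $|\sum_{t\le n}X_t|\le(C+1)\sqrt{NL}$ whenever $\sum_{t\le n}y_t\le N$.

**Proof of Lemma 3.** Let $\mathcal E$ be the event that the following four properties hold. Their failure probabilities sum to at most $1/T$.

*(i) States are moderate.* We have $|x_t|\le\log T$ for all $t\le T$, and $\sum_{t\in I}x_t^2\le C|I|$ for every interval $I$ of at least $\Lambda$ days. This follows from (1) and Gaussian and chi-square tail bounds, since the covariance matrix of $(\xi_t)$ has bounded norm.

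In particular, $|x_t|\le C$ on half the days of each such interval. The warm-up therefore gives $n_k(t)\ge\Lambda/C$ for $t>M\Lambda$.

*(ii) States are spread out.* For $t>M\Lambda$, each interval $[3i,3i+1]$ with $1\le i\le2M+2$ has been visited at least $t/C$ times before day $t$. This follows from (i) and (V1).

*(iii) Outcomes are observed.* Suppose coordinate $k$ is the intercept for a pair $(u,d)$. For $t>M\Lambda$, that pair has occurred at least $n_k(t)/C$ times. This also follows from (i) and (V1).

*(iv) Part (a) holds.* Choose $\tau=\lceil C\log T\rceil$ so that the error in Lemma 1(a) is at most $1/T$ after $\tau$ steps from $|x|\le\log T$. For $t>M\Lambda+\tau$, put $Y_t=1$ if a replanning occurs in $(t-\tau,t]$. Otherwise put $Y_t=\omega_k(x_t,u_t)$.

Compare the trajectory with one that keeps following $\pi_{t-\tau}$. On (i), this gives $\mathbf E_{t-\tau}Y_t\ge f_{k,t-\tau}-1/T$. Apply (V1) to each residue class modulo $\tau$. Each replanning affects at most $\tau$ terms, so
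$$\sum_{t'\le t}f_{k,t'}\le2n_k(t)+C\tau\log T\log\log T\le2n_k(t)+C\Lambda.$$
Together with (i), this proves (a).

For (b), apply (V2) with $L=L_j$ to the following increments.

| $X_t$ | $y_t$ |
|---|---|
| $x_tw_t$ | $x_t^2$ |
| $\mathbf 1\{(u_t,d_t)=(u,d)\}\,w_t$ | $\mathbf 1\{(u_t,d_t)=(u,d)\}$ |
| $\mathbf 1\{u_t=i\}(d_t-p_i(x_t))$ | $\mathbf 1\{u_t=i\}\,\sigma'(x_t)$ |

The second row uses the filtration that already contains $d_t$. Take a union over powers of two $N\in[\Lambda/C,CT]$. For these $N$ we have $\lambda\le1$, as the third row requires. Outside an event of probability $C\log T\,e^{-L_j}\le Cs_j^4$, every sum after the warm-up is bounded on $\mathcal E$ by $C\sqrt{L_j\sum y_t}$.

Let $\#_{u,d}$, $\bar x_{u,d}$ and $S_{u,d}$ be the count, mean state and noise sum for the pair $(u,d)$ before day $t$. Set $\bar x_{0,0}=0$. Least squares gives
$$\hat a-a=\frac{\sum_{t'<t}x_{t'}w_{t'}-\sum_{u\ge1,d}\bar x_{u,d}S_{u,d}}{\sum_{t'<t}(x_{t'}-\bar x_{u_{t'},d_{t'}})^2}.$$
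One interval in (ii) is at distance at least one from all $2M+1$ centers, so the denominator is at least $t/C$. By (i), $|\bar x_{u,d}|\le C\sqrt{t/\#_{u,d}}$. Hence $|\hat a-a|\le C\sqrt{L_j/t}$.

The intercept error is $S_{u,d}/\#_{u,d}-(\hat a-a)\bar x_{u,d}$. By (iii), its size is at most $C\sqrt{L_j/n_k}$. The negative log-likelihood for $\mu_i$ has curvature at least $n_k/C$, which gives the same bound for $\hat\mu_i$. Clipping and rounding preserve these bounds.

For large $C_1$ we conclude that $\mathbf P(\mathcal E,\,j^*>j)\le Cs_j^4$. Since $s_j^4=s_{j+1}^2$ and $s_{\bar\jmath}\le1/T$, part (b) follows. ∎

**Proof of Lemma 4.** If day $t$ lies in phase $l$, then $2^{l-2}\le t\le C(2^l+\Lambda)$. Among the first $t$ days, it follows that
$$\#\{\text{days in slots }(j,k)\}\ge s_jt/C-C\Lambda,\qquad\#\{\text{days at level }j\}\le C(s_jt+\log T).\tag{7}$$
On a day $t$ at level $j$, the chosen parameter satisfies
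$$|\vartheta_k-\theta_k|\le2C_1\sqrt{L_{j\vee j^*}/N_k(t)}\qquad\text{for all }k.\tag{8}$$

In a slot $(j^*,k)$, the true patient is a candidate, so $f_k(\vartheta,\pi_\vartheta)\ge f_k^*/2$. On each such day $t'$, equations (4) and (8) and Proposition 1(b) give
$$f_k^*\le4f_{k,t'}+Cm\log T\sum_{k'}\frac{f_{k',t'}}{n_{k'}(t')}+CT^{-2}.$$
Lemma 3(a) implies $\sum_{t'}f_{k',t'}/n_{k'}(t')\le C\log T$. Sum the display over these days up to $t$, and use (7). This gives
$$s_{j^*}tf_k^*\le C\big(n_k(t)+\Lambda\big)\le Cn_k(t).\qquad∎$$

**Proof of Theorem 1.** Let $\ell_t$ be the loss of $\pi_t$. Telescope the Poisson equation for the reward between replannings. Each boundary term is at most $C(1+\max_t|x_t|)$, which has mean $O(\sqrt{\log T})$. With Lemma 2, we obtain
$$R_T(\theta)\le C\Lambda+\mathbf E\sum_{t>M\Lambda}\ell_t.\tag{9}$$
The complement of $\mathcal E\cap\{j^*<\infty\}$ contributes at most $C$, so we work on that event.

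For level $j$, use the threshold grid
$$\mathcal G_j=\{s_j^n:\ n=0,1,\dots,\ \ s_j^n\ge s_j/T\},\qquad|\mathcal G_j|\le C2^{-j}\log T.$$
Fix $j$, $k$ and a power of two $N\in[\Lambda/C,T]$. Let $F$ be the least element of $\mathcal G_j$ with $F\ge f_k^*$. Then $s_jF\le f_k^*+1/T$.

Let $\mathcal T$ be the set of level-$j$ days on which $N_k=N$, and let $t$ be its last day. Lemma 3(a) gives $\sum_{\mathcal T}f_{k,t'}\le CN$. By (7), $|\mathcal T|F\le C(tf_k^*+\log T)$. Lemma 4 therefore gives
$$\sum_{t'\in\mathcal T}\max(f_{k,t'},F)\le CN/s_{j^*}.\tag{10}$$

Put $\eta(j,N)=4KC_1\sqrt{L_j/N}$. This tends to zero uniformly as $T$ grows. Corollary 1 with (8) and (10) yields
$$\sum_t\ell_t\le1+\frac C{s_{j^*}}\sum_{j,k,N}\Big[N\sum_{F\in\mathcal G_j}D_{k,F,\eta(j\vee j^*,N)}(\theta)+mL_{j\vee j^*}\Big].$$

The right side is random only through $j^*$. Take expectations using Lemma 3(b), and then integrate over $\theta$ using Proposition 2. Since $L_{j\vee i}\le2^iL_j$,
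$$\int_\Theta R_T\,d\theta\le C\Lambda+C\log T\sum_{i\ge0}2^is_i\sum_{j\le\bar\jmath}L_j\big(2^{-j}\log T+m\big).$$
The sum over $i$ converges. The sum over $j$ is $O(\log T\log\log T)$, because $2^{\bar\jmath}\le2\log_2T$. This proves the integral bound.

For the worst case, use (6) with $|v_k-v_k^*|\le A(f_k+f_k^*)$. By (10), the first-order terms sum to at most
$$\frac C{s_{j^*}}\sum_{j,k,N}\sqrt{NL_{j\vee j^*}}\le\frac{C2^{j^*}}{s_{j^*}}\sqrt{T\log T}.$$
Its expectation is $O(\sqrt{T\log T})$. The remaining terms contribute $O(\Lambda)$ as before. ∎

**Proof of Theorem 2.** Lemmas 3 and 4 did not use the optimality of $\pi_\vartheta$, so they still hold.

Consider the restarted kernel $\tilde P=\gamma P+(1-\gamma)\nu_a$. Its invariant law and gain are
$$\tilde q=(1-\gamma)\sum_n\gamma^n\nu_aP^n,\qquad\tilde g(\theta,\pi)=(1-\gamma)\,\nu_aJ^\pi.$$
A discounted optimal policy maximizes $\tilde g$.

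Lemma 1(a,b) holds for $\tilde P$, because $\tilde P^n\psi-\gamma^nP^n\psi$ is constant. The density bound in Lemma 1(c) holds for $\tilde q$. Restarting adds to (2) a multiple of $\nu_ah$. This term depends only on $a$, and it has bounded first and second derivatives when $|h|\le C(1+|x|)$. Also, $\mathrm{KL}(\nu_a\|\nu_{a'})\le C(a-a')^2$.

The proofs of Propositions 1 and 2 and Corollary 1 therefore apply to the restarted chain. Denote its information rates and losses by $\tilde f$ and $\tilde\ell$.

Use Lemma 1(c) on $\{|x|\le C\sqrt{\log T}\}$, and Gaussian tail bounds outside this set. With $\Gamma=e^{C\sqrt{\log T}}$, every policy satisfies
$$\tilde f_k\le\Gamma f_k+T^{-2},\qquad q(J^*-J^\pi)\le\Gamma\tilde\ell+T^{-2}.$$
Telescoping as in (9), now for the bounded function $J^*-J^{\pi_t}$, gives
$$R_T^\gamma(\theta)\le C\Lambda+\Gamma\,\mathbf E\sum_t\tilde\ell_t.$$
Choose the thresholds $F$ from $\tilde f_k^*$. Then (10) holds for $\tilde f$ with an extra factor $\Gamma$. The rest of the proof of Theorem 1 gives $\int_\Theta R_T^\gamma\,d\theta\le C\Gamma^2\Lambda$. ∎

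## Appendix C. Proof of Theorem 3

We treat both criteria together, writing $\gamma=1$ for total reward.

**Step 1: borderline patients.** Choose $\mu_1^\circ<\mu_2^\circ$ in $(-\bar\mu,\bar\mu)$ with $\rho_2e^{\mu_2^\circ}>\rho_1e^{\mu_1^\circ}$. For a sufficiently negative $x^\circ$,
$$\rho_2\sigma(x^\circ+\mu_2^\circ)>\rho_1\sigma(x^\circ+\mu_1^\circ).\tag{11}$$
Let $\mathcal K$ be a compact set, with nonempty interior, of admissible values for all coordinates except $\mu_2$. For a small constant $\varepsilon$, we require the following on $\mathcal K$:

- $c_1>0$, and $b_1>b_u$ and $b_1+c_1>b_u+c_u$ for all $u\ne1$;
- $\mu_i<\mu_1$ for $i\ge3$;
- $|b_i|,|c_i|\le\varepsilon$ for all $i$, and $|\mu_1-\mu_1^\circ|\le\varepsilon$.

Consider the policy that always recommends treatment 1. If $\gamma=1$, let $h$ be the Poisson solution for its reward and let $g_1$ be its gain. If $\gamma<1$, let $h$ be its discounted value. In both cases $h$ does not depend on $\mu_2$.

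The kernel of this policy preserves monotonicity, and its mean reward increases in $x$. Hence $h-\rho_1p_1$ is nondecreasing. The function $G(y)=\gamma\mathbf Eh(y+w)$ therefore satisfies
$$e^{-|y|}/C\le G'(y)\le C,\qquad|G''|\le C,$$
with $C$ independent of $\varepsilon$. Put
$$Q(x,u)=p_u(x)\big[\rho_u+G(ax+b_u+c_u)\big]+(1-p_u(x))\,G(ax+b_u),$$
and let $\Delta(x,u)=Q(x,1)-Q(x,u)$.

In $Q(x,1)$, first replace $p_1$ by $p_u$, and then replace the other parameters. This gives, for $u\ne1$,
$$\Delta(x,u)\ge e^{-\bar a|x|}/C-C\big(p_u(x)-p_1(x)\big)_+.$$
Thus $\Delta(\cdot,u)\ge0$ for $u\ne2$, and $\Delta(\cdot,2)>0$ when $\mu_2=\mu_1$. Since $|p_2-p_1|\le Ce^{-|x|}$, we also have $\Delta(\cdot,2)>0$ outside a fixed compact interval, for every $\mu_2$.

For small $\varepsilon$, inequality (11) gives $\Delta(x^\circ,2)<0$ at $\mu_2=\mu_2^\circ$. Moreover,
$$\sigma'(x)/C\le-\partial_{\mu_2}\Delta(x,2)\le C\sigma'(x).\tag{12}$$
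So there is a unique $\mu^*\in(\mu_1,\mu_2^\circ)$, continuous on $\mathcal K$, at which $\Delta(\cdot,2)$ attains the minimum value zero. It does so at a point $x^*$ with $|x^*|\le C$. The bound on $G''$ then gives $0\le\Delta(x,2)\le C(x-x^*)^2$ at $\mu_2=\mu^*$.

**Step 2: regret on the two sides.** Fix a point of $\mathcal K$ and $\kappa'\in(\kappa,2/5)$. Take $T^{-\kappa'}\le\delta\le\delta_0$, where $\delta_0$ is a small constant. Let $\theta^\pm$ have $\mu_2=\mu^*\pm\delta$, and put
$$n=\sum_{t\le T}\mathbf 1\{u_t=2\}\,\sigma'(x_t).$$

Let $\Delta^*(x,u)\ge0$ be the gap of action $u$ in the patient's optimality equation. Under both criteria,
$$R\ge\mathbf E\sum_{t\le T}\Delta^*(x_t,u_t)-C.\tag{13}$$
For $\gamma=1$ this follows by telescoping. For $\gamma<1$ it holds term by term.

Under $\theta^-$, inequality (12) gives $\Delta(x,2)\ge\delta\sigma'(x)/C$. So $h$ solves the optimality equation, and we may take $\Delta^*=\Delta$. Therefore
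$$R(\theta^-)\ge\delta\,\mathbf E^-n/C-C.\tag{14}$$

Under $\theta^+$, we have $\Delta(x,2)\ge-C\delta\sigma'(x)$ everywhere. We also have $\Delta(x,2)\le-\delta/C$ on $S=\{|x-x^*|\le\sqrt\delta/C\}$. Let $h^*$ solve the optimality equation, and put $Z=h^*-h$. Then
$$\Delta^*(x,u)=\Delta(x,u)+Z(x)-\gamma P_{\theta^+}Z(x,u)+\mathbf 1_{\gamma=1}\big(g(\theta^+)-g_1\big).$$

Let $n_0=\delta^{-2}\log T$. Let $\tau$ be the first day on which the partial sum defining $n$ exceeds $n_0$, or $T$ if there is none. Sum the identity up to $\tau$ and take expectations. The terms $\Delta$ contribute at least $-C\delta(n_0+1)$. We bound the other terms separately for the two criteria.

- *Case $\gamma=1$.* The terms in $Z$ telescope to at least $-C\log T$. The policy that uses treatment 2 on $S$ and treatment 1 elsewhere has gain $g_1-\int_S\Delta(x,2)\,dq$. Lemma 1(c) then gives $g(\theta^+)-g_1\ge\delta^{3/2}/C$.
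- *Case $\gamma<1$.* Here $Z$ is bounded and nonnegative, and $Z\ge\delta/C$ on $S$. Its terms contribute at least $(1-\gamma)\mathbf E^+\sum_{t\le\tau}Z(x_{t+1})-C$. Each day with $|x_t|\le C$ contributes at least $\delta^{3/2}/C$ in conditional mean. The drift inequality for $|x|$ gives $\mathbf E^+\sum_{t\le\tau}|x_t|\le C\mathbf E^+\tau$. So the expected number of such days is at least $\mathbf E^+\tau/2$.

Since $\Delta^*\ge0$, inequality (13) gives in both cases
$$R(\theta^+)\ge T\delta^{3/2}\,\mathbf P^+(n\le n_0)/C-C\delta^{-1}\log T.\tag{15}$$

**Step 3: change of measure.** Put $\epsilon_1=1-5\kappa'/2>0$, so that $T\delta^{5/2}\ge T^{\epsilon_1}$. The divergence between the two laws of the history satisfies $\mathrm{KL}(\mathbf P^-\|\mathbf P^+)\le C\delta^2\,\mathbf E^-n$.

Suppose $R(\theta^-)\le\epsilon_2\delta^{-1}\log T$, for a sufficiently small constant $\epsilon_2\in(0,1)$. Then (14) gives $\mathbf P^-(n\le n_0)\ge1/2$ and $\mathrm{KL}\le(\epsilon_1/4)\log T$. By data processing,
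$$\mathbf P^+(n\le n_0)\ge\tfrac14e^{-2\,\mathrm{KL}}\ge\tfrac14T^{-\epsilon_1/2}.$$
Now (15) gives $R(\theta^+)\ge\delta^{-1}(T^{\epsilon_1/2}/C-C\log T)$. For large $T$, we conclude that in every case
$$\max\{R(\theta^-),R(\theta^+)\}\ge\epsilon_2\,\delta^{-1}\log T.\tag{16}$$

**Step 4: integration.** Consider the patients whose other coordinates lie in $\mathcal K$ and who satisfy $|\mu_2-\mu^*|\le\alpha/C$. For large $C$, they have cohort mass at most $\alpha$. By (16) and the lower bound on the density,
$$\mathrm{CVaR}_\alpha(R)\ge\frac{\log T}{C\alpha}\int_{T^{-\kappa'}}^{\alpha/C}\frac{d\delta}\delta\ge\frac{(\log T)^2}{C\alpha}\qquad\text{for }\alpha\ge T^{-\kappa}.$$
Finally, for each $\delta\in[T^{-\kappa'},\min(\delta_0,\epsilon_2/y)]$, one of $\theta^\pm$ has regret at least $y\log T$. For $1\le y\le T^\kappa$, these patients have cohort mass at least $1/(Cy)$. ∎
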